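# The worst-case cost of reusing the certificate in the state reduction of recurrent equilibrium networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent equilibrium network (REN) keeps its contraction and robustness guarantees when its state is projected orthogonally in the metric of its certificate. This article determines how much accuracy the best such projection can guarantee. Assume that, in this metric, the state matrix has norm at most a fixed $\alpha<1$, and the input and output matrices have norm at most one. Let the $(r+1)$st Hankel singular value of the linear block be at most $\varepsilon$, and put $L=\ln(1/\varepsilon)$. For a reduced order $\hat n\ge r$ and $k=\lfloor\hat n/r\rfloor$, the worst-case $h_\infty$ error in that block is $(k/L)^{(1+o(1))k}$ as $L/k\to\infty$ with $r$ fixed. The guarantee at order $r$ is therefore only logarithmic in $\varepsilon$. For fixed $s\in(0,1)$, guaranteeing the error $\varepsilon^s$ takes $\Theta(rL)$ states. Updating the certificate through one Lyapunov equation restores a power of $\varepsilon$ at order $r$, with a constant depending on the certificate's margin. The exponent is optimal among reductions that preserve the certified rate.

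## I. INTRODUCTION

Learned dynamical models are often larger than their applications permit, and reducing them is useful only if their guarantees survive. *Recurrent equilibrium networks* (RENs) [1] connect a linear time-invariant (LTI) block to static activation functions. They are trained together with a matrix $P$ that certifies contraction and robustness. Shakib [2] showed that projecting the LTI block with

$$W^\top=(V^\top PV)^{-1}V^\top P \tag{1}$$

preserves both properties for every full-column-rank $V$, and proposed an iteration for selecting $V$. This raises a question that precedes any algorithm: *if the LTI block is very close to a system of order $r$, must some $V$ give a comparably accurate model?*

The projection (1) is also standard for port-Hamiltonian systems [3], and Cheng [4] optimizes it locally for dissipative systems. The closest earlier works are those of Breiten, Morandin and Schulze [5] and Breiten and Unger [6]. They show that extremal storage functions optimize certain error bounds or singular values, and observe numerically that the choice of storage function affects accuracy. They do not bound the error of the best subspace for a prescribed certificate from both sides.

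Two classical facts give partial answers. If the transfer function has order exactly $r$, the orthogonal Kalman decomposition gives an exact projection for every $P$, by semi-invariance in the sense of Sarason [7]. In general, block Krylov projection reaches the error $\varepsilon$ with $O(\ln(1/\varepsilon))$ states per input channel. In a REN, however, every neuron is such a channel.

Under the normalization in Assumption 1, this article contributes the following.

- **Order–accuracy trade-off:** for fixed $r$ and $\hat n\ge r$, the worst-case error of the best projection is $(\ln(1/\varepsilon))^{-\lfloor\hat n/r\rfloor+o(1)}$. The bounds also cover growing $\hat n$.
- **Order needed to recover accuracy:** $\Theta(r\ln(1/\varepsilon))$ states are necessary and sufficient to guarantee the error $\varepsilon^s$ for fixed $0<s<1$, uniformly in $r$ and in the size of the network.
- **Certificate update:** adding a multiple of an inverse Gramian to $P$ gives the optimal power of $\varepsilon$ at order $r$, up to logarithmic factors and a margin-dependent constant.

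Section II formulates the problem, and Section III states the results. Section IV presents the extremal example, and Section V concludes. The theorems are proved in the appendix.

**Notation:** The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$, and $|x|_P^2=x^*Px$. The $\ell_2$-norm over $[0,T]$ is $\|\cdot\|_T$. The maximum and the mean of $\|F(z)\|$ over the unit circle are $\|F\|_{h_\infty}$ and $\|F\|_{h_1}$. The latter is at most both the $h_2$-norm and the $h_\infty$-norm. The positive constants $c,\kappa$, and those hidden in $\lesssim$, depend only on $\alpha$. They may also depend on $s$ in Theorem 2 and on $\bar\alpha$ in Theorem 3.

## II. RECURRENT EQUILIBRIUM NETWORKS AND THEIR PROJECTIONS

Section II-A recalls the model class and its certificates. Section II-B defines the error to be studied.

### A. Model class

A REN is given by

$$\begin{bmatrix}x_{t+1}\\v_t\\y_t\end{bmatrix}=\underbrace{\begin{bmatrix}A&B_1&B_2\\C_1&D_{11}&D_{12}\\C_2&D_{21}&D_{22}\end{bmatrix}}_{K}\begin{bmatrix}x_t\\w_t\\u_t\end{bmatrix}+\begin{bmatrix}\beta_x\\\beta_v\\\beta_y\end{bmatrix},\qquad w_t=\sigma(v_t),$$

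where $x_t\in\mathbb R^n$ and $\sigma$ acts element-wise with slopes in $[0,1]$. Take a rate $\bar\alpha\in(0,1]$, a diagonal $\Lambda\succ0$, and a triple $(Q,S,R)$ with $Q\preceq0$. With $(x^+,v,y)=K(x,w,u)$, define

$$\mathcal L_P=\bar\alpha^2|x|_P^2-|x^+|_P^2-2w^\top\Lambda(v-w)+y^\top Qy+2u^\top Sy+u^\top Ru.$$

A matrix $P\succ0$ is a *certificate* if this quadratic form in $(x,w,u)$ is positive definite. The REN is then well-posed, contracts at a rate below $\bar\alpha$, and satisfies the incremental integral quadratic constraint $(Q,S,R)$ [1, Theorem 1]. For contraction alone, set $u=0$ and omit the last three terms.

A certificate has *margin* $\theta\in(0,1]$ if $\mathcal L_P-\theta(|w|^2+|u|^2)$ is still positive definite. Every certificate has some margin.

### B. The best projection for a given certificate

Put $B=[B_1\ B_2\ \beta_x]$ and $C=[C_1^\top\ C_2^\top]^\top$, so that the state bias is driven by a constant input. Projection replaces $(A,B,C)$ by $(W^\top AV,W^\top B,CV)$, with $W$ from (1). The reduced REN has the certificate $V^\top PV$ for the same $\bar\alpha$ and $(Q,S,R)$ [2, Theorem 2]. The feedthrough is unchanged, so the error in the LTI block is the difference between

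$$H(z)=C(zI-A)^{-1}B,\qquad H_V(z)=CV(zI-W^\top AV)^{-1}W^\top B.$$

**Assumption 1.** The pair $(A,B)$ is controllable and, for a given $\alpha\in(0,\bar\alpha)$,

$$\|P^{1/2}AP^{-1/2}\|\le\alpha,\qquad\|P^{1/2}B\|\le1,\qquad\|CP^{-1/2}\|\le1.$$

Controllability is obtained by restriction to the reachable subspace. Every certificate gives the first inequality for some $\alpha<\bar\alpha$. The other two fix the scale of $H$. Without them, the upper bounds below hold after dividing both $\varepsilon$ and the error by $\|P^{1/2}B\|\,\|CP^{-1/2}\|$.

Let $\varsigma_1\ge\varsigma_2\ge\cdots$ be the Hankel singular values of $H$. Every stable $G$ of order at most $r$ satisfies $\|H-G\|_{h_\infty}\ge\varsigma_{r+1}$ [8].

**Definition 1.** For $r\ge1$ and $L=\ln(1/\varepsilon)\ge1$, let

$$\mathcal E(\hat n,r,\varepsilon)=\sup\ \inf_{\operatorname{rank}V\le\hat n}\|H-H_V\|_{h_\infty}.$$

The supremum is over RENs of all sizes, and all their certificates, that satisfy Assumption 1 and $\varsigma_{r+1}\le\varepsilon$. $\square$

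## III. ACCURACY OF CERTIFICATE-PRESERVING REDUCTION

Section III-A treats a fixed certificate, and Section III-B an updated one. Section III-C relates the LTI error to the response of the network.

### A. Reduction with a fixed certificate

**Theorem 1.** Let $k=\lfloor\hat n/r\rfloor$. There are $c,\kappa>0$, depending only on $\alpha$, such that for $1\le k\le cL$,

$$\max\left\{\Big(\frac cL\Big)^k,\Big(\frac{ck}L\Big)^{k+1}\right\}\le\mathcal E(\hat n,r,\varepsilon)\le\left[\frac kL\Big(\kappa r\ln^4\frac Lk\Big)^r\right]^k. \tag{2}$$

The lower bound also holds for the $h_2$ error. For fixed $r$ and $\alpha$,

$$\mathcal E(\hat n,r,\varepsilon)=(k/L)^{(1+o(1))k}\qquad\text{as }L/k\to\infty. \tag{3}$$

At fixed order, each complete group of $r$ states thus gains one power of $1/L$, and an incomplete group gains none. The lower bound applies to every rule for selecting $V$, including the $h_2$-based iteration of [2].

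**Theorem 2.** Fix $s\in(0,1)$. For all $r\ge1$ and $\varepsilon\le\varepsilon_0(\alpha,s)$, the least $\hat n$ with $\mathcal E(\hat n,r,\varepsilon)\le\varepsilon^s$ satisfies

$$c\,rL\le\hat n\le\kappa\,rL.$$

Both upper bounds use the same construction. The $r$ left basis vectors of balanced truncation are each cut into $k$ pieces along the spectrum of the controllability Gramian, computed in the metric $P$. The pieces span $V$. The main work lies in placing the cuts so that little signal crosses all of them.

### B. Reduction with an updated certificate

Let $\mathcal O$ be the infinite observability matrix of $(C,A)$, and let $X\succ0$ solve

$$X=\bar\alpha^{-2}AXA^\top+BB^\top. \tag{4}$$

For $r<n$, let $U$ contain $r$ leading right singular vectors of $\mathcal OX^{1/2}$, and set

$$Z=X^{-1/2}U,\qquad\mu=1-\frac{\ln\bar\alpha}{\ln\alpha}\in(0,1]. \tag{5}$$

**Theorem 3.**

1. Suppose that Assumption 1 holds, $\varsigma_{r+1}\le\varepsilon\le e^{-1}$, and $P$ has margin $\theta$. Then $P_\theta=P+\theta X^{-1}$ is a certificate for the same $\bar\alpha$, $\Lambda$ and $(Q,S,R)$. Projection with $P_\theta$ and $V=P_\theta^{-1}Z$ gives a REN of order $r$ with
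$$\|H-H_V\|_{h_\infty}\le\kappa\sqrt{L/\theta}\;\varepsilon^\mu.$$
2. Let $\bar\alpha<1$. For every $r$ and all sufficiently small $\varepsilon$, some REN satisfies these hypotheses with $\theta=1$ and has
$$\|H-\hat H\|_{h_\infty}\ge cL^{-3/2}\varepsilon^\mu$$
for every $\hat H$ of order at most $r$ with poles in $|z|\le\bar\alpha$.

Item 2 covers the LTI block of every order-$r$ REN certified at rate $\bar\alpha$, whether or not it is a projection. For $\bar\alpha=1$, the exponent $\mu=1$ is optimal by the Hankel lower bound.

**Remark 1.** Prescribing the left subspace, as $V=P_\theta^{-1}Z$ does, is the idea of the effort-constraint method [9]. Changing the storage function before reducing is proposed in [5], [6]. The update used here needs neither a Riccati equation nor a semi-definite program.

### C. Error in the response of the network

The upper bounds transfer to the nonlinear network by a small-gain argument of the kind used in [10].

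**Proposition 1.** Let $P$ be a certificate with $Q=-\gamma^{-1}I$ and margin $\theta$. Consider a projection with $P$ or $P_\theta$ such that $\eta=\|H-H_V\|_{h_\infty}\le\theta/(4\|\Lambda\|)$. From zero initial states, for every input and every $T$,

$$\|y-\hat y\|_T\le2\eta\big(1+\|\Lambda\|\sqrt{\gamma/\theta}\big)\|(w,u,1)\|_T.$$

*Proof.* Put $d=(d_v,d_y)=(H_V-H)(\hat w,u,1)$. Driven by $\hat w-w$ alone, the original LTI block has outputs $\hat v-v-d_v$ and $\hat y-y-d_y$. Summing the margin inequality and using the slope restriction gives

$$\theta\|\hat w-w\|_T^2+\gamma^{-1}\|\hat y-y-d_y\|_T^2\le2\|\Lambda\|\,\|\hat w-w\|_T\|d\|_T.$$

Hence $\|\hat y-y-d_y\|_T\le\|\Lambda\|\sqrt{\gamma/\theta}\,\|d\|_T$ and $\|\hat w-w\|_T\le2\|\Lambda\|\|d\|_T/\theta$. The second bound implies $\|d\|_T\le\eta\|(w,u,1)\|_T+\|d\|_T/2$, and the claim follows. $\blacksquare$

## IV. AN EXTREMAL EXAMPLE

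All lower bounds come from a damped delay line that imitates a pole outside the disc $|z|\le\alpha$. Take integers $d,h\ge1$, put $n_0=d+h$, and choose $\tau>0$ with $a=\alpha e^\tau<1$. Let $A_0$ be $\alpha$ times the $n_0\times n_0$ lower shift matrix. Define a column $B_0$ and a row $C_0$ by

$$(B_0)_i=h^{-1/2}e^{-\tau i}\,\mathbf 1_{i\le h},\qquad(C_0)_i=n_0^{-1/2}e^{-\tau(n_0-i)}.$$

The REN has $(A,B_2,C_2)=(A_0\otimes I_r,B_0\otimes I_r,C_0\otimes I_r)$, and all other weights and biases are zero. Its neurons are disconnected, so the $h_\infty$ error of a projection equals its induced $\ell_2$ output error. The zero rows and columns of $H$ are omitted below.

Assumption 1 holds with $P=I$. For $\Lambda=I$ and $(Q,S,R)=(-\gamma^{-1}I,0,\gamma I)$,

$$\mathcal L_I\ge(\bar\alpha^2-\alpha^2-\gamma^{-1})|x|^2-2|x||u|+(\gamma-1)|u|^2+2|w|^2.$$

Thus $P=I$ is a certificate with margin one for some $\gamma$ that depends only on $\alpha$ and $\bar\alpha$.

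Put $\rho=\sqrt{h/n_0}\,e^{-\tau n_0}$. Direct summation shows that $C_0A_0^jB_0=\rho a^j$ for $0\le j\le d$, and that $0\le C_0A_0^jB_0\le\rho a^j$ for larger $j$. The order-$r$ system $G(z)=\rho(z-a)^{-1}I_r$ therefore satisfies

$$\varsigma_{r+1}\le\|H-G\|_{h_\infty}\le\frac{\alpha^{d+1}}{1-a}. \tag{6}$$

No projection with $P=I$ can have a pole at $a$. The next lemma, proved in the appendix, quantifies the consequence.

**Lemma 1.** Let $\hat H$ have order $\hat n$.

1. If its poles lie in $|z|\le a-\delta$, where $0<\delta<a$, then
$$\|G-\hat H\|_{h_1}\ge\tfrac14(1-a)\rho(\delta/2)^{\hat n/r}.$$
2. If $\hat H=H_V$ is a projection with $P=I$, $\hat n<(k+1)r$ and $\delta=a-\alpha$, then
$$\|G-\hat H\|_{h_1}\ge\tfrac13\rho(\rho\delta/8)^k.$$

For instance, take $r=1$, $\alpha=1/2$, $d=h=50$ and $\tau=0.01$. By (6), this model with 100 states is within $10^{-15}$ of a first-order system. By Lemma 1, every first-order projection with $P=I$ has an error above $8\cdot10^{-5}$.

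## V. CONCLUSIONS

Reusing a certificate preserves the guarantees of a REN, but in the worst case it turns an attainable error $\varepsilon$ into roughly $1/\ln(1/\varepsilon)$. A power of $\varepsilon$ is recovered by increasing the order by a logarithmic factor, or by spending the margin of the certificate on a Gramian correction. At fixed order, the two sides of (2) still differ by a power of $\ln L$, and (3) is established only for fixed $r$. How often training produces an unfavorable certificate is not addressed.

## APPENDIX: PROOFS

Choose coordinates with $P=I$. For the upper bounds, assume $n>r$, since otherwise $V=I$ is exact.

### A. Error formula and construction of the subspace

For $\Pi=VW^\top$ and $|z|=1$, put $g=(I-z^{-1}A\Pi)^{-1}B$. Then $H_V=z^{-1}C\Pi g$ and $B=g-z^{-1}A\Pi g$, so

$$H-H_V=C(zI-A)^{-1}(I-\Pi)g. \tag{7}$$

**Lemma 2.** For any $X\succ0$, define $Z$ by (5), and let $\eta$ be the $(r+1)$st singular value of $\mathcal OX^{1/2}$. If $Z^\top\xi=0$ and $|z|=1$, then

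$$|C(zI-A)^{-1}\xi|\lesssim\sqrt L\,\eta\,|X^{-1/2}\xi|+\varepsilon|\xi|.$$

*Proof.* The hypothesis gives $|\mathcal O\xi|\le\eta|X^{-1/2}\xi|$. For $j=\lceil L/\ln(1/\alpha)\rceil$, the Cauchy–Schwarz inequality gives $\sum_{i\ge0}|CA^i\xi|\le\sqrt j\,|\mathcal O\xi|+\alpha^j|\xi|/(1-\alpha)$. $\blacksquare$

Until the end of Appendix C, $X$ is the ordinary Gramian, $X=AXA^\top+BB^\top$, so that $\eta\le\varepsilon$. Define $N=-\frac12\ln((1-\alpha^2)X)\succeq0$. The Lyapunov equation gives

$$\|e^NAe^{-N}\|\le1,\qquad\|e^NB\|\le(1-\alpha^2)^{-1/2}. \tag{8}$$

For an interval $\mathcal I$, let $E_{\mathcal I}$ be the corresponding spectral projector of $N$. Let $\Pi_{\mathcal I}$ be the orthogonal projector onto $\operatorname{col}(E_{\mathcal I}Z)$. Given cuts $t_0\le0<t_1<\dots<t_k\le t_*$, put

$$\Pi=\sum_{i=1}^k\Pi_{[t_{i-1},t_i)},\qquad\Pi_*=\Pi_{[0,t_*)},$$

and let $V$ be a basis of $\operatorname{col}\Pi$. Then $\operatorname{rank}V\le kr$ and $\|g\|\le1/(1-\alpha)$.

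Since $Z^\top\Pi_{\mathcal I}=Z^\top E_{\mathcal I}$, one has

$$Z^\top(E_{[0,t_*)}-\Pi_*)=0,\qquad\Pi_*(I-\Pi)=\Pi_*E_{[t_k,\infty)}.$$

Insert $I=(E_{[0,t_*)}-\Pi_*)+\Pi_*+E_{[t_*,\infty)}$ before $I-\Pi$ in (7), and apply Lemma 2 to the first part. This yields

$$\begin{aligned}\|H(z)-H_V(z)\|\lesssim{}&\sqrt L\,\varepsilon\,\|e^N(E_{[0,t_*)}-\Pi_*)(I-\Pi)g\|\\&+\|\Pi_*E_{[t_k,\infty)}g\|+\|E_{[t_*,\infty)}g\|.\end{aligned} \tag{9}$$

The last two terms will be estimated by conjugation with an increasing weight, in the manner of Combes and Thomas [11].

### B. Selection of the cuts

Let $\ell=2^J$ with $J\ge1$, and put $f(x)=\ell^2x/(1+\ell^2x)$. The next lemma is a variant of the log-determinant argument used in least-squares estimation [12].

**Lemma 3.** Fix $t<b$. For $a\le t$, put $\Gamma_a=\Pi_{[a,b)}E_{[t,b)}\Pi_{[a,b)}$ and $\phi(a)=\ln\det(I+\ell^2\Gamma_a)$. Then $0\le\phi\le r\ln(1+\ell^2)$ and, for $a<a'\le t$,

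$$\operatorname{tr}\big(E_{[a,a')}f(\Gamma_a)\big)\le\phi(a')-\phi(a).$$

*Proof.* The first claim holds because $0\preceq\Gamma_a\preceq I$ has rank at most $r$.

Let $Y$ be an orthonormal basis of $\operatorname{col}\Pi_{[a,b)}$. Put $M=Y^\top E_{[a,a')}Y$ and $\Gamma=Y^\top E_{[t,b)}Y\preceq I-M$. For $0\le x<1$, define

$$\varphi(x)=\ln\det(I-xM+\ell^2\Gamma)-\ln\det(I-xM).$$

Then $\varphi(0)=\phi(a)$. With $+$ denoting the pseudoinverse,

$$\Pi_{[a',b)}=E_{[a',b)}Y(I-M)^+Y^\top E_{[a',b)}.$$

Since $\operatorname{col}\Gamma\subset\operatorname{col}(I-M)$, it follows that $\varphi(1^-)=\phi(a')$.

Moreover, $\varphi''=\operatorname{tr}Y_1^2-\operatorname{tr}Y_2^2\ge0$, where

$$Y_1=M^{1/2}(I-xM)^{-1}M^{1/2}\succeq Y_2=M^{1/2}(I-xM+\ell^2\Gamma)^{-1}M^{1/2}\succeq0.$$

Convexity gives $\phi(a')-\phi(a)\ge\varphi'(0)=\operatorname{tr}(Mf(\Gamma))$, which is the claim. $\blacksquare$

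The cut $t_i$ is taken from the integer window

$$\mathcal T_i=\{-2\ell,\dots,-\ell-1\}+i(3\ell+1).$$

For $(a,b)\in\mathcal T_{i-1}\times\mathcal T_i$, divide $[a,b)$ into consecutive half-open intervals $\mathcal I_0,\dots,\mathcal I_{2J+2}$ at the points

$$a+1,\ a+2,\ a+4,\dots,a+\ell,\quad b-\ell,\dots,b-4,\ b-2,\ b-1.$$

Put $\Omega=9(J+1)(J+2)r\ln(1+\ell^2)$. Call $(a,b)$ *good* if

$$\|E_{\mathcal I_{j'}}\Pi_{[a,b)}E_{\mathcal I_j}\|\le8\Omega\,2^{-(j'-j)/2}\qquad\text{for all }j<j'. \tag{10}$$

**Lemma 4.** At least $8/9$ of the pairs in $\mathcal T_{i-1}\times\mathcal T_i$ are good.

*Proof.* After a translation, $a$ and $-b$ range over $\{-2\ell,\dots,-\ell-1\}$. Write $\Pi'=\Pi_{[a,b)}$. For $0\le i\le J$, set $\tau_i(a)=2^i(\lfloor a/2^i\rfloor+2)$. This function takes $\ell/2^i$ values, all nonpositive, and

$$a+2^i<\tau_i(a)\le a+2^{i+1},\qquad\tau_J(a)=0.$$

For $0\le j\le i\le J$, define

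$$\lambda_{ji}=\operatorname{tr}\big(E_{[a,a+2^j)}f(\Pi'E_{[\tau_i(a),b)}\Pi')\big),$$

$$\lambda'_{ji}=\operatorname{tr}\big(E_{[b-2^j,b)}f(\Pi'E_{[a,-\tau_i(-b))}\Pi')\big).$$

Fix $b$, and sum the inequality of Lemma 3 over the consecutive integers $a$ that share one value of $\tau_i(a)$. The sum telescopes to at most $2^jr\ln(1+\ell^2)$. Hence $2^{i-j}\lambda_{ji}$ has mean at most $r\ln(1+\ell^2)$ over all pairs. The reflected argument gives the same bound for $2^{i-j}\lambda'_{ji}$.

Apply Markov's inequality to the sum of these $(J+1)(J+2)$ nonnegative quantities. For at least $8/9$ of the pairs,

$$\lambda_{ji},\lambda'_{ji}\le\Omega\,2^{j-i}\qquad\text{for all }j\le i.$$

It remains to show that such a pair is good. Inequality (10) is trivial for $j'=j+1$. For $j+2\le j'\le J+1$, the inequality $x\le2f(x)$ on $[0,1]$ gives

$$\|E_{\mathcal I_{j'}}\Pi'E_{\mathcal I_j}\|^2\le2\lambda_{j,j'-2}\le8\Omega\,2^{j-j'}.$$

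The case $J+1\le j\le j'-2$ is its reflection.

In the remaining case, $j\le J$ and $j'=2J+2-i$ with $i\le J$. Put $\Gamma=\Pi'E_{[0,b)}\Pi'$, so that $\Pi'-\Gamma=\Pi'E_{[a,0)}\Pi'$. Split $\Pi'=\Pi_1+\Pi_2+\Pi_3$ according to the eigenvalues of $\Gamma$ on $\operatorname{col}\Pi'$ in $[0,\ell^{-2})$, $[\ell^{-2},1-\ell^{-2}]$ and $(1-\ell^{-2},1]$. Then

$$\|E_{[0,b)}\Pi_1\|\le\ell^{-1},\quad\|\Pi_3E_{[a,0)}\|\le\ell^{-1},\quad\Pi_2\preceq2f(\Gamma),\quad\Pi_2\preceq2f(\Pi'-\Gamma).$$

Consequently,

$$\|E_{\mathcal I_{j'}}\Pi'E_{\mathcal I_j}\|\le\frac2\ell+2\sqrt{\lambda_{jJ}\lambda'_{iJ}}\le(2+2\Omega)\frac{2^{(i+j)/2}}\ell=(4+4\Omega)2^{-(j'-j)/2}.$$

Since $\Omega\ge1$, (10) follows. $\blacksquare$

### C. Upper bounds in Theorems 1 and 2

*Proof for Theorem 1.* Take $c\le1/16$. Let $\ell\ge2$ be the largest power of two not exceeding $L/(8k)$, and put $t_*=4k\ell\le L/2$. Every $t\in\mathcal T_k$ satisfies $t\le t_*-\ell$.

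First, the cuts are chosen. For $i<k$, call $a\in\mathcal T_i$ *admissible* if it forms a good pair with at least $2/3$ of $\mathcal T_{i+1}$. Call $t\in\mathcal T_k$ admissible if

$$\sum_{j\ge0}2^{-j}\operatorname{tr}\big(\Pi_*E_{[t+j,t+j+1)}\big)\le6r/\ell. \tag{11}$$

The left side has mean at most $2r/\ell$ over $\mathcal T_k$. By this and Lemma 4, more than $2/3$ of every window is admissible. Each admissible point before the last window therefore forms a good pair with an admissible point of the next window. This gives $t_0,\dots,t_k$ such that all consecutive pairs are good and $t_k$ satisfies (11).

Second, a weight is defined. List the subintervals of all $k$ blocks, followed by the unit intervals from $t_k$ onward. Discard the first $J+1$, which lie on the negative axis. Let $F_0,F_1,\dots$ be the spectral projectors of the others, and set

$$\Psi=\sum_{\nu\ge0}2^{\nu/2}F_\nu.$$

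The interval $[t_k,t_k+1)$ has index $\nu_*=J+2+(k-1)(2J+3)\ge(2k-1)J$.

Each listed interval has length at least one within $[0,\infty)$. By (8), $\|\Psi B\|\lesssim1$ and $\|F_{\nu+j}AF_\nu\|\le e^{1-j}$ for $j\ge1$. The norm of a single block diagonal is the largest norm of its blocks. Summing over block diagonals and using (10) gives

$$\|\Psi A\Psi^{-1}\|\le\sum_{j\le0}2^{j/2}+\sum_{j\ge1}2^{j/2}e^{1-j}<7,$$

$$\|\Psi\Pi\Psi^{-1}\|\le4+8\Omega(2J+2)\lesssim rJ^4.$$

Third, the resolvent is bounded. The matrix $M=\Psi A\Pi\Psi^{-1}$ has rank at most $kr$. Its minimal polynomial therefore has roots $z_1,\dots,z_\iota$, counted with multiplicity, where $\iota\le kr+1$ and $|z_i|\le\alpha$. Newton's interpolation formula reads

$$(zI-M)^{-1}=\sum_{j=1}^{\iota}\frac{\prod_{i<j}(M-z_iI)}{\prod_{i\le j}(z-z_i)}.$$

Since $\Psi g=z(zI-M)^{-1}\Psi B$, it follows that $\|\Psi g\|\le(\kappa rJ^4)^{kr}$ on the unit circle.

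Finally, (11) and $t_*-t_k\ge\ell$ give

$$\|\Pi_*E_{[t_k,\infty)}\Psi^{-1}\|\le2^{-\nu_*/2}\sqrt{6r/\ell}\le\sqrt{6r}\,\ell^{-k},$$

$$\|E_{[t_*,\infty)}\Psi^{-1}\|\le2^{-(\nu_*+\ell)/2}\le\ell^{-k}.$$

The first term of (9) is at most a constant times $\sqrt L\,\varepsilon e^{t_*}\le e^{-L/4}\le\ell^{-k}$. After enlarging $\kappa$, the total error is at most $(\kappa rJ^4)^{kr}\ell^{-k}$. Substituting $\ell>L/(16k)$ and $J\le\log_2(L/k)$ proves the upper bound in (2). $\blacksquare$

*Proof for Theorem 2.* Put

$$s'=\tfrac12(1+s),\qquad\delta=\tfrac12(1-s')\ln(1/\alpha),\qquad k=\lceil L/\delta\rceil.$$

Use the cuts $t_i=i\delta$ and $t_*=t_k$. The weight $\Psi=\exp(s'\delta\lfloor N/\delta\rfloor)$ commutes with $\Pi$.

The three-lines theorem and (8) give $\|e^{s'N}Ae^{-s'N}\|\le\alpha^{1-s'}=e^{-2\delta}$. Hence $\|\Psi A\Psi^{-1}\|\le e^{-\delta}$, and a Neumann series gives $\|\Psi g\|\lesssim1$.

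In (9), the middle term vanishes and $(E_{[0,t_*)}-\Pi_*)(I-\Pi)=E_{[0,t_*)}-\Pi$. Therefore

$$\|H-H_V\|_{h_\infty}\lesssim\sqrt L\,\varepsilon\,e^{(1-s')t_*}+e^{-s't_*}\lesssim\sqrt L\,\varepsilon^{s'}.$$

For small $\varepsilon$, the error is thus at most $\varepsilon^s$, and the order is at most $kr\lesssim rL$. $\blacksquare$

### D. Lower bounds in Theorems 1 and 2

*Proof of Lemma 1.* Put $\Delta=G-\hat H$ and $\eta=\|\Delta\|_{h_1}$.

For item 1, let $\hat A$ be the state matrix of $\hat H$. The function

$$\psi(z)=(z-a)^r\det(zI-\hat A)\det\Delta(z)$$

is a polynomial, being the determinant of a Rosenbrock system matrix of $\Delta$. It satisfies $|\psi(a)|=\rho^r|\det(aI-\hat A)|\ge\rho^r\delta^{\hat n}$. On the unit circle, $|\psi|^{1/r}\le2^{1+\hat n/r}\|\Delta\|$. Poisson's inequality for the subharmonic function $|\psi|^{1/r}$ gives

$$\rho\delta^{\hat n/r}\le\frac2{1-a}\,2^{1+\hat n/r}\eta.$$

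For item 2, take $V$ orthonormal, so that $\|\hat A\|\le\alpha$ and $\|\hat B\|,\|\hat C\|\le1$. Put $m_j=\hat C(\hat A-aI)^j\hat B$ for $j\in\mathbb Z$. Then $\|m_{-j}\|\le\delta^{-j}$ for $j\ge1$. Integrating $(z-a)^j\Delta(z)$ around the unit circle gives

$$\|m_0-\rho I\|\le\eta,\qquad\|m_j\|\le2^j\eta\quad(j\ge1).$$

With $\zeta=\rho\delta/4$, consider the block Toeplitz matrix $[\zeta^{j-i}m_{i-j}]_{i,j=0}^k$. It has size $(k+1)r$ and factors through $\mathbb R^{\hat n}$, so it is singular. Its distance from $\rho I$ is therefore at least $\rho$. Summing over block diagonals gives

$$\rho\le\sum_{j\ge1}(\rho/4)^j+\eta\sum_{j=0}^k(2/\zeta)^j\le\frac\rho3+2\eta(2/\zeta)^k,$$

which proves item 2. $\blacksquare$

*Proof for Theorem 1.* In Section IV, take

$$h=d=\left\lceil\frac{L-\ln(1-\sqrt\alpha)}{\ln(1/\alpha)}\right\rceil,\qquad\tau=\frac jd,\quad j\in\{1,k\}.$$

Since $k\le L/2$, one has $a\le\sqrt\alpha$, and (6) gives $\varsigma_{r+1}\le\|H-G\|_{h_\infty}\le\varepsilon$. Also $\rho=e^{-2j}/\sqrt2$ and $a-\alpha\gtrsim j/L$.

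Use item 1 of Lemma 1 with $j=k$, and item 2 with $j=1$. For some $c_1\in(0,1]$, every projection of order below $(k+1)r$ has $\|H-H_V\|_{h_1}$ at least

$$2(c_1k/L)^{k+1}-\varepsilon\qquad\text{and}\qquad2(c_1/L)^k-\varepsilon,$$

respectively, in the two examples.

Choose $c$ small, and note that $L\ge1/c$. Then $\varepsilon\le(c_1k/L)^{k+1}$ whenever $k\le cL$, and $\varepsilon\le(c_1/L)^k$ whenever $k\le\sqrt L$. For $k>\sqrt L$, the first example suffices, because $(c_1k/L)^{k+1}\ge(c_1^2/L)^k$. This proves the lower bound in (2) for both norms.

For (3), put $x=L/k$. The upper bound in (2) gives $\ln(1/\mathcal E)\ge k(\ln x-O(\ln\ln x))$. The lower bound gives

$$\ln(1/\mathcal E)\le k\big(\ln x+\min\{\ln k,k^{-1}\ln x\}+O(1)\big).$$

Distinguishing $k\le\ln x$ from $k>\ln x$ shows that the minimum is $O(\ln\ln x)$. $\blacksquare$

*Proof for Theorem 2.* Take $k=\lfloor c_2L\rfloor$, which is positive for small $\varepsilon$, and put $x=k/L$. Then

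$$(ck/L)^{k+1}\ge\exp\big(-2Lx\ln(1/(cx))\big)>\varepsilon^s$$

if $c_2=c_2(\alpha,s)$ is small. By (2) and monotonicity in $\hat n$, no order below $(k+1)r$ suffices. $\blacksquare$

### E. Proof of Theorem 3

For item 1, equation (4) states that $X^{-1/2}[\bar\alpha^{-1}AX^{1/2}\ \ B]$ has orthonormal rows. Hence, for all $x$ and $\omega$,

$$|Ax+B\omega|_{X^{-1}}^2\le\bar\alpha^2|x|_{X^{-1}}^2+|\omega|^2. \tag{12}$$

Taking $\omega=(w,u,0)$ gives $\mathcal L_{P_\theta}\ge\mathcal L_P-\theta(|w|^2+|u|^2)$. Thus $P_\theta$ is a certificate.

The nonzero singular values of $\mathcal OX^{1/2}$ are those of $\mathcal O[B\ \ \bar\alpha^{-1}AB\ \ \bar\alpha^{-2}A^2B\ \cdots]$. Let $j=\lceil L/\ln(1/\alpha)\rceil$. The first $j$ block columns equal the Hankel matrix of $H$ times a matrix of norm at most $\bar\alpha^{-j}$. The remaining columns form a matrix of norm $\lesssim(\alpha/\bar\alpha)^j$. In Lemma 2, therefore, $\eta\lesssim\varepsilon\bar\alpha^{-j}\lesssim\varepsilon^\mu$.

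The projector $\Pi=VW^\top$ is orthogonal for $P_\theta$ and has kernel $\ker Z^\top$. For a unit vector $\omega$, put $x=z^{-1}\Pi g\omega$ and $\xi=(I-\Pi)g\omega$. Since $g\omega=Ax+B\omega$, Pythagoras' theorem and (12) give

$$|\xi|_{P_\theta}^2=|Ax+B\omega|_{P_\theta}^2-|x|_{P_\theta}^2\le(\alpha|x|+1)^2-|x|^2+\theta\le\frac1{1-\alpha^2}+1.$$

Hence $|\xi|\lesssim1$ and $|X^{-1/2}\xi|\lesssim\theta^{-1/2}$. Lemma 2 and (7) complete the proof of item 1.

For item 2, use Section IV with

$$h=1,\qquad d=\left\lceil\frac{L-\ln(1-\sqrt{\bar\alpha})}{\ln(1/\alpha)}\right\rceil,\qquad a=\bar\alpha e^{1/d}.$$

For small $\varepsilon$, one has $a\le\sqrt{\bar\alpha}$, so (6) is at most $\varepsilon$. Moreover,

$$\rho=(d+1)^{-1/2}(\alpha/a)^{d+1}\gtrsim L^{-1/2}\varepsilon^\mu,\qquad a-\bar\alpha\gtrsim L^{-1}.$$

Item 1 of Lemma 1, applied to the channel from $u$ to $y$, gives $\|H-\hat H\|_{h_\infty}\ge2cL^{-3/2}\varepsilon^\mu-\varepsilon$. Since $\mu<1$, the claim follows for small $\varepsilon$. $\blacksquare$
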